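# The Secant Condition for Cyclic Systems of Three or More Variational Inclusions Characterizes Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic systems of $n$ variational inclusions with $m$-accretive operators are studied in real Banach spaces of dimension at least two. The couplings are scalar multiples of the identity with product $-\gamma<0$, perturbed by Lipschitz mappings of relative size at most $\theta\ge0$. The critical value of $\gamma$ for unique solvability of all such systems is identified as a geometric constant of the space. For every $n\ge3$, it is proved to be at most $(\cos(\pi/n)+\theta)^{-n}$, with equality exactly in Hilbert spaces. No smoothness or strict convexity is assumed. In $L^p$ spaces of dimension at least $n$, $1<p<\infty$, the critical value is expressed by a maximum in $n$ real variables. For $\theta=0$, its asymptotics in infinite-dimensional $L^p$ and its smallest possible order in $q$-uniformly smooth spaces are found. In the latter spaces, a Mann iteration with small steps is shown to converge strongly beyond the contraction range. As an application, a space is Hilbert if and only if no product of three norm-one linear projections has an eigenvalue below $-1/8$.

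## 1. Introduction

Systems of variational inclusions in which each unknown is driven by the next one are usually solved by composing resolvents around the cycle. Wan et al. [1] treated such a system of $n$ inclusions in $q$-uniformly smooth Banach spaces. They obtained existence, uniqueness, and convergence when a product of $n$ Lipschitz bounds is less than one. This condition ignores the sign of the feedback. Yet the bilevel problem in [1, Section 5] reverses a sign once per cycle, and negative feedback is known to tolerate larger gains.

Tyson and Othmer [2] and Thron [3] showed that a scalar linear negative feedback loop with $n$ stages and gain $\gamma$ is stable under the *secant condition* $\gamma<\sec^n(\pi/n)$. Sontag [4] extended this condition to output strictly passive systems by adding angles in a Hilbert space. Arcak and Sontag [5] related it to diagonal stability. Chaffey et al. [6] gave an incremental version for nonlinear operators, and further extensions are due to Pates [7] and Yang et al. [8]. These results use an inner product.

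In Banach spaces, Bruck and Reich [9] studied products of nonexpansive projections and resolvents. Badea and Lyubich [10] proved that, in uniformly convex or uniformly smooth spaces, a product of norm-one projections has no spectral value of modulus one other than $1$. They also gave two such projections on the maximum-norm plane whose product has the eigenvalue $-1$. Hence the admissible gain depends on the norm. We have found no work that asks how much negative feedback a given Banach space tolerates, or in which spaces the secant condition remains valid.

This paper answers both questions for the cyclic system of [1], with the couplings of Definition 2.2. Section 3 identifies the critical gain and evaluates or estimates it in Hilbert, $L^p$, and $q$-uniformly smooth spaces. The main result is Theorem 4.4: for each fixed $n\ge3$, every non-Hilbert space has a strictly smaller critical gain than a Hilbert space of dimension at least two. It rests on a sharp inequality for polygons in normed planes. One ingredient is related to the discrete centro-affine inequality of Tabachnikov [11]. Section 5 treats the algorithm of [1], and Section 6 gives an application to products of projections.

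## 2. Preliminaries

In what follows, $E$ is a real Banach space with $\dim E\ge2$, and $\langle\cdot,\cdot\rangle$ is its pairing with $E^*$. We take $n\ge2$ and write
$$\omega=\pi/n,\qquad t_+=\max\{t,0\},$$
$$\Pi(E)=\{(u,f)\in E\times E^*:\ \|u\|=\|f\|=\langle u,f\rangle=1\}.$$
On $\mathbb R^2$, functionals are identified with vectors through the standard inner product. The Euclidean norm is $|\cdot|$, the determinant of two vectors is $[x,y]$, and $e(t)=(\cos t,\sin t)$. A sequence $(y_j)_{j\in\mathbb Z}$ is *antiperiodic* if $y_{j+n}=-y_j$. For $1<q\le2$, the space $E$ is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$.

*Definition 2.1.* A mapping $M:E\to2^E$ is

(i) *accretive* if, whenever $a\in M(x)$, $a'\in M(x')$, and $x\ne x'$, some norm-one functional $f$ satisfies $\langle x-x',f\rangle=\|x-x'\|$ and $\langle a-a',f\rangle\ge0$;

(ii) *$m$-accretive* if, in addition, $I+\rho M$ is onto for every $\rho>0$.

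Let $M_j$ be $m$-accretive, $g_j:E\to E$, $A_j:E\times E\to E$, and $\rho_j>0$. The problem of [1] is to find $(x_1,\dots,x_n)\in E^n$ with
$$0\in x_j-g_j(x_{j+1})+\rho_j\big(A_j(x_{j+1},x_j)+M_j(x_j)\big),\qquad j=1,\dots,n,\tag{2.1}$$
where $x_{n+1}=x_1$. The Lipschitz hypothesis in [1, Definition 2.6] makes $A_j$ independent of its second variable, and we assume this independence too. Put $G_j=g_j-\rho_jA_j$ and $R_j=(I+\rho_jM_j)^{-1}$. The resolvents $R_j$ are single-valued and nonexpansive, and (2.1) is equivalent to
$$x_j=R_j(G_jx_{j+1}),\qquad j=1,\dots,n.\tag{2.2}$$

*Definition 2.2.* Let $\gamma>0$ and $\theta\ge0$. The system (2.1) has *type $(\gamma,\theta)$* if there are real numbers $\sigma_j$ with $\sigma_1\cdots\sigma_n=-\gamma$ and
$$\|G_jx-G_jy-\sigma_j(x-y)\|\le\theta|\sigma_j|\,\|x-y\|,\qquad x,y\in E.\tag{2.3}$$

The contraction principle covers all such systems when $\gamma<(1+\theta)^{-n}$. Two particular cases motivate the definition.

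(I) If $\theta=0$, then $G_jx=\sigma_jx+b_j$ with $b_j\in E$. Each factor in [1, (3.12)] bounds the Lipschitz constant of $G_j$, so that condition forces $\gamma<1$.

(II) In a Hilbert space, the fixed point equations in [1, Lemma 5.1] are $x=P_{K_1}(-h(y))$ and $y=P_{K_2}(g(x)-\rho A(x,y))$. They form a system of this kind when $h$ and $g-\rho A$ satisfy (2.3) with positive scalars.

The negative sign is essential. For $G_j=I$ and $M_j=0$, uniqueness already fails at gain one in every space.

*Definition 2.3.* An *$n$-chain* is an antiperiodic sequence $(u_j,f_j)$ in $\Pi(E)$. Taking the supremum over all $n$-chains, define
$$\kappa_n(E,\theta)=\sup\prod_{j=1}^n\big(\langle u_{j+1},f_j\rangle+\theta\big)_+,\qquad \gamma_n(E,\theta)=\frac1{\kappa_n(E,\theta)}\in(0,\infty].\tag{2.4}$$
We call $\gamma_n(E,\theta)$ the *critical gain*, and omit $\theta$ when it is zero.

**Lemma 2.4.** *The following statements hold.*

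(i) *$\kappa_n(X)\le\kappa_n(E)$ for every closed subspace $X$ of $E$.*

(ii) *Every $n$-chain satisfies $\prod_{j=1}^n\langle u_j,f_{j+1}\rangle_+\le\kappa_n(E)$. Also, $\kappa_n(E)\le\kappa_n(E^*)$.*

(iii) *$\kappa_{n+1}(E,\theta)\ge(1+\theta)\kappa_n(E,\theta)$.*

(iv) *If $\kappa_n(E)>0$, then $\kappa_n(E,\theta)\ge(\kappa_n(E)^{1/n}+\theta)^n$.*

*Proof.* Part (i) follows from the Hahn–Banach theorem. For (ii), use the chains $(u_{-j},f_{-j})$ in $E$ and $(f_{-j},u_{-j})$ in $E^*$. For (iii), repeat one term of a chain. Part (iv) follows from Hölder's inequality in the form $\prod(c_j+\theta)\ge((\prod c_j)^{1/n}+\theta)^n$ for $c_j>0$. □

**Lemma 2.5.** *Let $R$ be a resolvent of an $m$-accretive mapping, let $a,a'\in E$, and put $r=\|Ra-Ra'\|$. Then some $(u,f)\in\Pi(E)$ satisfies $Ra-Ra'=ru$ and $r\le\langle a-a',f\rangle$.*

*Proof.* For $r>0$, this is Definition 2.1(i). For $r=0$, take any pair and change its sign if necessary. □

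**Lemma 2.6** (see [12]). *If $E$ is $q$-uniformly smooth, there is $c_q>0$ such that*
$$\|u+y\|^q\le1+q\langle y,f\rangle+c_q\|y\|^q,\qquad (u,f)\in\Pi(E),\ y\in E.$$

**Lemma 2.7** (see [13]). *Suppose that nonnegative sequences satisfy $s_{k+1}\le(1-\lambda_k)s_k+d_k$ for large $k$, where $\lambda_k\in[0,1]$, $\sum\lambda_k=\infty$, and $\sum d_k<\infty$. Then $s_k\to0$.*

## 3. Existence Theorems

We first justify the name given to $\gamma_n(E,\theta)$. The estimate in part (i) below adapts the argument of Sontag [4], with norming functionals in place of angles. It is followed by a standard continuation argument (compare [6]).

**Theorem 3.1.** *Let $n\ge2$ and $\theta\ge0$.*

(i) *If $\gamma<\gamma_n(E,\theta)$, every system of type $(\gamma,\theta)$ has exactly one solution.*

(ii) *If $\gamma>\gamma_n(E,\theta)$, some system of type $(\gamma,\theta)$ has no solution, and another has infinitely many.*

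*Proof.* Given $\sigma_j$ with product $-\gamma$, extend them periodically and define signs by
$$\epsilon_1=1,\qquad\epsilon_{j+1}=\epsilon_j\operatorname{sgn}\sigma_j.\tag{3.1}$$
Then $\epsilon_{j+n}=-\epsilon_j$. Multiplication by $\epsilon_j$ therefore turns $n$-periodic sequences $(u_j,f_j)$ in $\Pi(E)$ into $n$-chains, and conversely. For a periodic sequence, put
$$k_j=\big(\sigma_j\langle u_{j+1},f_j\rangle+\theta|\sigma_j|\big)_+.\tag{3.2}$$
It follows that the supremum of $k_1\cdots k_n$ over periodic sequences is $\gamma\kappa_n(E,\theta)$.

(i) Give $E^n$ the maximum norm. For $t\in[0,1]$ and $b\in E^n$, consider
$$x_j=R_j(tG_jx_{j+1}+b_j),\qquad j=1,\dots,n.\tag{3.3}$$
Let $x,x'$ be solutions for $b,b'$ and the same $t$, and let $r_j=\|x_j-x_j'\|$. Lemma 2.5 and (2.3) provide a periodic sequence for which
$$r_j\le k_jr_{j+1}+\|b-b'\|.$$
Each $k_j$ is at most $\Lambda=(1+\theta)\max_i|\sigma_i|$. Substituting once around the cycle gives
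$$\|x-x'\|\le K\|b-b'\|,\qquad K=\frac{1+\Lambda+\dots+\Lambda^{n-1}}{1-\gamma\kappa_n(E,\theta)}.$$
In particular, solutions are unique.

Suppose that, for some $t$, the system (3.3) has a solution $S_t(b)$ for every $b$. This is true for $t=0$. If $|t'-t|K\Lambda<1$, then
$$x\mapsto S_t\big(b+(t'-t)(G_jx_{j+1})_{j=1}^n\big)$$
is a contraction, and its fixed point solves (3.3) at $t'$. Finitely many such steps reach $t=1$.

(ii) Choose a periodic sequence with $k_1\cdots k_n=(1+\lambda)^n$ for some $\lambda>0$. Take $\rho_j=1$, $A_j=0$, and real numbers $\beta_j$, and set
$$G_jx=\sigma_jx+\theta|\sigma_j|\langle x,f_{j+1}\rangle u_j+\beta_ju_j,\qquad
M_j(x)=\begin{cases}\lambda x+\ker f_j,&x\in\mathbb Ru_j,\\ \emptyset,&\text{otherwise.}\end{cases}$$
The functionals $\pm f_j$ show that $M_j$ is accretive. It is $m$-accretive because $E=\mathbb Ru_j\oplus\ker f_j$. The system has type $(\gamma,\theta)$, and its solutions are the tuples $x_j=s_ju_j$ with
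$$(1+\lambda)s_j-k_js_{j+1}=\beta_j,\qquad s_{n+1}=s_1.$$
This linear system has determinant $(1+\lambda)^n-k_1\cdots k_n=0$. It has infinitely many solutions for $\beta=0$ and none for a suitable $\beta$. □

No assertion is made at $\gamma=\gamma_n(E,\theta)$. We next compute this value in the classical spaces. For $1<p<\infty$, put $\phi(t)=|t|^{p-1}\operatorname{sgn}t$ and
$$w_{n,p}=\max\Big\{\sum_{j=1}^n\phi(y_j)y_{j+1}:\ y\text{ real and antiperiodic},\ \sum_{j=1}^n|y_j|^p=1\Big\}\ge0.\tag{3.4}$$
For $\theta=0$, part (i) below recovers the known secant condition [4, 6].

**Theorem 3.2.** (i) *If $E$ is a Hilbert space, then $\kappa_n(E,\theta)=(\cos\omega+\theta)^n$.*

(ii) *If $E=L^p(\mu)$, $1<p<\infty$, and $\dim E\ge n$, then $\kappa_n(E,\theta)=(w_{n,p}+\theta)^n$.*

(iii) *If $E=L^p(\mu)$ is infinite-dimensional and $1<p<\infty$, then*
$$\lim_{n\to\infty}n\log\gamma_n(E)=\frac{2\pi^2(p-1)}{p^2}.$$

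*Proof.* We begin with (ii). A chain in $L^p$ has $f_j=\phi(u_j)$. Applying (3.4) pointwise and integrating, we get
$$\sum_{j=1}^n\langle u_{j+1},f_j\rangle\le nw_{n,p}.$$
A nonzero product in (2.4) has only positive factors, so the arithmetic–geometric mean inequality gives the upper bound. Conversely, let $y$ attain (3.4). The vectors $u_j=(y_{j+1},\dots,y_{j+n})$ define a chain in $\ell^p_n$ with $\langle u_{j+1},f_j\rangle=w_{n,p}$ for every $j$. Since $\ell_n^p$ embeds isometrically in $E$, (ii) follows.

For (i), the antiperiodic shift is orthogonal and has eigenvalues $e^{i(2k+1)\omega}$, so $w_{n,2}=\cos\omega$. The upper bound just proved needs no restriction on dimension. It is attained in any plane by $u_j=f_j=e(j\omega)$.

For (iii), put $\hat a=|a|^{p/2}\operatorname{sgn}a$ and
$$D(a,b)=\tfrac1p|a|^p+\big(1-\tfrac1p\big)|b|^p-a\phi(b).$$
Then $1-w_{n,p}$ is the minimum of $\sum_{j=1}^nD(y_{j+1},y_j)$ over the sequences in (3.4). The quotient $\Theta(a,b)=D(a,b)/(\hat a-\hat b)^2$ is positive, continuous, and homogeneous of degree zero for $a\ne b$. By Taylor's formula, it extends continuously to $a=b\ne0$ with the value $\beta=2(p-1)/p^2$. It therefore lies between two positive constants. Set $\Theta(0,0)=\beta$.

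Given $y$ as in (3.4), let $U_n$ be the piecewise affine function on $[0,1]$ with $U_n(j/n)=\sqrt n\,\hat y_j$. Let $\Theta_n=\Theta(y_{j+1},y_j)$ on $(j/n,(j+1)/n)$. Then
$$U_n(1)=-U_n(0),\qquad\frac1n\sum_{j=1}^nU_n(j/n)^2=1,\qquad n^2\sum_{j=1}^nD(y_{j+1},y_j)=\int_0^1\Theta_n|U_n'|^2.$$
The choice $U_n(j/n)=\sqrt2\cos j\omega$ and dominated convergence give $\limsup n^2(1-w_{n,p})\le\beta\pi^2$.

The functions $U_n$ belonging to minimizers are consequently bounded in $H^1(0,1)$. Every subsequence has a further subsequence converging uniformly, and weakly in $H^1$, to some $U$ with $U(1)=-U(0)$ and $\int U^2=1$. For each $\delta>0$, we have $\Theta_n\to\beta$ uniformly on $\{|U|>\delta\}$. Thus the lower limit of the integrals is at least $\beta\int_{\{|U|>\delta\}}|U'|^2$.

Now let $\delta\to0$, noting that $U'=0$ almost everywhere on $\{U=0\}$. The antiperiodic Wirtinger inequality $\int|U'|^2\ge\pi^2\int U^2$ yields $n^2(1-w_{n,p})\to\beta\pi^2$. Since $\gamma_n(E)=w_{n,p}^{-n}$, (iii) follows. □

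*Example 3.3.* We have $w_{2,p}=\max_{0\le t\le1}|t-t^{p-1}|/(1+t^p)$. This is the numerical radius of the quarter turn on $\ell_2^p$, which Chiclana [14] proved to be the numerical index of that plane. For $p=4$, the quotient equals $s/(s^2+2)$ with $s=1/t-t$. Hence $\gamma_2(L^4)=8$, whereas $\gamma_2(L^2)=\infty$.

**Theorem 3.4.** *Let $1<q\le2$ and $q'=q/(q-1)$.*

(i) *If $E$ is $q$-uniformly smooth, then*
$$\kappa_n(E,\theta)\le\big(1+\theta-Cn^{-q'}\big)_+^n,\qquad C=\frac{2^{q'}}{q'c_q^{\,q'-1}}.$$
*In particular, $\gamma_n(E,\theta)>(1+\theta)^{-n}$ and $\log\gamma_n(E)\ge Cn^{-1/(q-1)}$.*

(ii) *There is a $q$-uniformly smooth space $E$ with $\limsup_{n}n^{1/(q-1)}\log\gamma_n(E)\le\pi^2$.*

*Proof.* (i) Let $(v,g)\in\Pi(E)$ and $\|f\|=1$. Lemma 2.6 and concavity of $t^{1/q}$ give
$$\langle v+y,f\rangle\le\|v+y\|\le1+\langle y,g\rangle+c_q\|y\|^q/q.$$
Taking the supremum over $y$, we find
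$$1-\langle v,f\rangle\ge\frac{\|f-g\|^{q'}}{q'c_q^{\,q'-1}}.$$
Every chain satisfies $\sum_{j=1}^n\|f_j-f_{j+1}\|\ge2$. By convexity, the mean of the numbers $\langle u_{j+1},f_j\rangle$ is at most $1-Cn^{-q'}$. The arithmetic–geometric mean inequality proves (i).

(ii) For $n\ge4$, put $\eta=n^{2-q'}\le1$ and $N(x)=\max_{j\in\mathbb Z}\langle x,e(j\omega)\rangle$. Let $Y_n$ be the plane with norm given by $\|x\|^2=N(x)^2+\eta|x|^2$. Then
$$\cos(\omega/2)|x|\le N(x)\le|x|,\qquad |x|^2/2\le\|x\|^2\le2|x|^2.$$
Suppose that $\|x\|^{q'}+\|y\|^{q'}=2$, so that $\|x\|^2+\|y\|^2\le2$. Put $m=(x+y)/2$ and $d=(x-y)/2$. The quantity $\frac12(N(x)^2+N(y)^2)-N(m)^2$ is nonnegative and at least $|d|^2-2\sin^2(\omega/2)$. Hence
$$1-\|m\|^2\ge\eta|d|^2+\big(|d|^2-\omega^2/2\big)_+\ge\tfrac12\pi^{2-q'}|d|^{q'}.$$
For the last inequality, use the first summand when $|d|\le\omega$, and the second when $\omega\le|d|\le\sqrt2$. Since $\|m\|^{q'}\le\|m\|^2$, homogeneity gives
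$$\Big\|\frac{x+y}2\Big\|^{q'}+c\,\Big\|\frac{x-y}2\Big\|^{q'}\le\frac{\|x\|^{q'}+\|y\|^{q'}}2,\qquad x,y\in Y_n,$$
with $c>0$ independent of $n$. This inequality passes to the $\ell^{q'}$-sum $Y$ of the spaces $Y_n$. Thus $Y$ has modulus of convexity of power type $q'$, and $E=Y^*$ is $q$-uniformly smooth by the duality of the two moduli [15].

Put $z_j=e((j-\frac12)\omega)$ and $\tau=(\cos^2(\omega/2)+\eta)^{1/2}$, and define
$$u_j=z_j/\tau,\qquad f_j=\big(\cos(\omega/2)e(j\omega)+\eta z_j\big)/\tau.$$
The Cauchy–Schwarz inequality shows that $\|f_j\|\le1$, so this is an $n$-chain in $Y_n$. Moreover,
$$\langle u_{j+1},f_j\rangle=1-\eta(1-\cos\omega)/\tau^2\ge1-\pi^2n^{-q'}>0.$$
Lemma 2.4 gives $\kappa_n(E)\ge(1-\pi^2n^{-q'})^n$, which proves (ii). □

## 4. Characterization Theorems

This section proves that the Hilbert value in Theorem 3.2 is extremal and determines the norm. In a normed plane, we construct chains along which $\langle u_{j+1},f_j\rangle\langle u_j,f_{j+1}\rangle$ is constant. We then compare them with regular polygons.

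The first lemma provides the comparison. When all the determinants $[v_j,v_{j+1}]$ are equal, it follows from [11, Theorem 1]. We need unequal determinants, and use the classical Jacobi factorization of a second-order difference form.

**Lemma 4.1.** *Let $n\ge3$, and let $(v_j)$ be an antiperiodic sequence in $\mathbb R^2$ with $[v_i,v_j]>0$ for $0<j-i<n$. Suppose that functionals $\ell_j$ satisfy*
$$\langle v_j,\ell_j\rangle=1,\qquad\langle v_{j+1},\ell_j\rangle=a,\qquad\langle v_{j-1},\ell_j\rangle=b$$
*for all $j$. Then $a+b\ge2\cos\omega$. If equality holds, there is a linear map $L$ with $\det L>0$ and $Lv_j=e(j\omega)$ for all $j$.*

*Proof.* The numbers $m_j=1/[v_j,v_{j+1}]$ are positive and $n$-periodic. The vector $m_jv_{j+1}+m_{j-1}v_{j-1}$ has determinant zero with $v_j$. Applying $\ell_j$ to it, we obtain
$$m_jv_{j+1}+m_{j-1}v_{j-1}=d_jv_j,\qquad d_j=am_j+bm_{j-1}.\tag{4.1}$$
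On real antiperiodic sequences, define
$$Q(y)=\sum_{j=0}^{n-1}\big(d_jy_j^2-2m_jy_jy_{j+1}\big).$$
Let $\mathcal N$ be the space of sequences $(\langle v_j,\ell\rangle)_j$ with $\ell\in\mathbb R^2$. By (4.1), adding an element of $\mathcal N$ to $y$ leaves $Q(y)$ unchanged. We may therefore arrange that $y_0=y_n=0$.

The sequence $z_j=[v_0,v_j]$ belongs to $\mathcal N$. It vanishes at $0$ and $n$ and is positive between them. Substituting $d_j=(m_jz_{j+1}+m_{j-1}z_{j-1})/z_j$ for $0<j<n$ gives
$$Q(y)=\sum_{j=1}^{n-2}m_jz_jz_{j+1}\Big(\frac{y_j}{z_j}-\frac{y_{j+1}}{z_{j+1}}\Big)^2.$$
Thus $Q\ge0$, and $Q$ vanishes exactly on $\mathcal N$. On the other hand,
$$Q\big((\cos j\omega)_j\big)+Q\big((\sin j\omega)_j\big)=(a+b-2\cos\omega)\sum_{j=0}^{n-1}m_j.$$
This proves the inequality. In the case of equality, both sequences belong to $\mathcal N$, which gives $L$. Finally, $\det L=m_0\sin\omega>0$. □

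Let $X=(\mathbb R^2,\|\cdot\|)$ have unit ball $B$. To allow corners and segments, we parametrize $\Pi(X)$ by an outer parallel curve. Let $z(t)$ be the point of polar angle $t$ at Euclidean distance one from $B$. Let $u(t)$ be its Euclidean nearest point in $B$, and put
$$f(t)=\frac{z(t)-u(t)}{\langle u(t),z(t)-u(t)\rangle},\qquad P(t)x=\langle x,f(t)\rangle u(t).$$
The map $t\mapsto(u(t),f(t))$ is a Lipschitz bijection from $\mathbb R/2\pi\mathbb Z$ onto $\Pi(X)$, and it changes sign under $t\mapsto t+\pi$. Its components travel counterclockwise, possibly with pauses, around the unit circles of $X$ and $X^*$. Each $P(t)$ is a norm-one projection.

For $s\le t\le s+\pi$, define
$$C(s,t)=\langle u(t),f(s)\rangle_+\,\langle u(s),f(t)\rangle_+.$$
A linear functional is monotone along either arc of a convex curve from its maximum to its minimum. Hence both factors are nonincreasing in $t$ and nondecreasing in $s$. Also, $C(s,s)=1$ and $C(s,s+\pi)=0$.

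**Lemma 4.2.** (i) *For $s\in\mathbb R$ and $0<c<1$, there is a unique $T_c(s)\in(s,s+\pi)$ with $C(s,T_c(s))=c$. It is continuous in $(s,c)$ and nondecreasing in $s$, and $T_c(s+\pi)=T_c(s)+\pi$.*

(ii) *If $B$ is not a parallelogram, there is $s$ such that $T_c^3(s)>s+\pi$ for all sufficiently small $c$.*

*Proof.* (i) Existence follows by continuity. If uniqueness fails, $C(s,\cdot)=c$ on a nondegenerate interval $W$. Both factors are then constant on $W$, with positive values $a$ and $b$, respectively. At least one of $u,f$ is nonconstant on $W$.

If $u$ is nonconstant, then $u(W)$ is a segment of the unit circle on which $f(s)$ equals $a$. At a relative interior point $u(t)$ of this segment, the only norming functional is $f(t)=f(s)/a$. Hence $b=1/a$ and $c=1$, a contradiction. If $f$ is nonconstant, the same argument applies in $X^*$.

Continuity follows from uniqueness and compactness. The remaining assertions follow from the monotonicity and periodicity of $C$.

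(ii) Choose $x,y\in B$ maximizing $\Delta=[x,y]$. Since $B$ is not a parallelogram, it contains a point $z=\alpha x+\beta y$ with $|\alpha|+|\beta|>1$. Replacing $(x,y)$ by $(y,-x)$ as often as needed, we may assume $\alpha,\beta\ge0$. Then $[x,z]+[z,y]+[y,-x]>2\Delta$.

Now maximize $\Delta_0+\Delta_1+\Delta_2$, where $\Delta_j=[x_j,x_{j+1}]$, over sequences in $B$ with $x_{j+3}=-x_j$. The maximum exceeds $2\Delta$ and each term is at most $\Delta$. Thus every $\Delta_j$ is positive at a maximizer. Maximality in $x_j$ shows that $\|x_j\|=1$ and that
$$x\mapsto\frac{[x,\,x_{j+1}-x_{j-1}]}{\Delta_j+\Delta_{j-1}}$$
is a norming functional of $x_j$. Its value at both $x_{j-1}$ and $x_{j+1}$ is $\Delta_{j+1}/(\Delta_j+\Delta_{j-1})>0$.

These pairs have parameters $t_0<t_1<t_2<t_3=t_0+\pi$ with $C(t_j,t_{j+1})>0$. For small $c$, we get $T_c(t_j)>t_{j+1}$, and so $T_c^3(t_0)>t_0+\pi$. □

**Theorem 4.3.** *Let $X$ be a real normed plane and $n\ge3$. If $\kappa_n(X)\le\cos^n(\pi/n)$, then the norm of $X$ comes from an inner product.*

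*Proof.* In $\ell^1_2$, the pairs $((1,0),(1,1))$ and $((0,1),(-1,1))$ generate a $2$-chain with product one. By Lemma 2.4(iii), the hypothesis therefore excludes parallelograms. Put $c_0=\cos^2\omega$.

*Step 1. Closed orbits are regular.* Suppose that $T_c^n(s)=s+\pi$. Put $t_j=T_c^j(s)$ for $0\le j<n$ and extend by $t_{j+n}=t_j+\pi$. Then $(u_j,f_j)=(u(t_j),f(t_j))$ is an $n$-chain. Consecutive vectors are distinct because $c<1$. Their arguments thus increase strictly, by a total of $\pi$ in $n$ steps. Hence $[u_i,u_j]>0$ for $0<j-i<n$.

Define $a,b>0$ by
$$a^n=\prod_{j=1}^n\langle u_{j+1},f_j\rangle,\qquad b^n=\prod_{j=1}^n\langle u_j,f_{j+1}\rangle.$$
Then $ab=c$. The hypothesis and Lemma 2.4(ii) give $a,b\le\cos\omega$.

There is a positive $n$-periodic sequence with $\lambda_{j+1}/\lambda_j=a/\langle u_{j+1},f_j\rangle$. The vectors $v_j=\lambda_ju_j$ and functionals $\ell_j=f_j/\lambda_j$ satisfy the assumptions of Lemma 4.1. Consequently,
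$$a=b=\cos\omega,\qquad c=c_0.$$
There is also a linear map $L_s$ with $\det L_s>0$ and $L_sv_j=e(j\omega)$. Evaluation at $v_j$ and $v_{j+1}$ shows that $\langle x,\ell_j\rangle=\langle L_sx,e(j\omega)\rangle$. Therefore
$$L_sP(t_j)L_s^{-1}\text{ is the orthogonal projection onto }\mathbb Re(j\omega).\tag{4.2}$$

*Step 2. Every orbit closes when $c=c_0$.* Put $H(s,c)=T_c^n(s)-s-\pi$. By Step 1, $H$ has no zero in the connected set $\mathbb R\times(0,c_0)$. It is positive somewhere in that set by Lemma 4.2(ii). Hence it is positive throughout.

If $H(s,c)\ge0$, the parameters $t_j=\min\{T_c^j(s),s+\pi\}$, $0\le j\le n$, generate a chain with $C(t_j,t_{j+1})\ge c$. Lemma 2.4(ii) then gives $c^n\le\kappa_n(X)^2\le c_0^n$. Thus $H<0$ for $c>c_0$.

By continuity, $H(s,c_0)=0$ for every $s$. We write $T=T_{c_0}$. Step 1 now applies at every starting point.

*Step 3. Nearby projections are symmetric to second order.* Fix $s$ and use the coordinates given by $L_s$. Since $P(t)$ has trace one and determinant zero, we can write
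$$P(t)=\begin{pmatrix}1-\delta&\beta\\ \alpha&\delta\end{pmatrix},\qquad\delta(1-\delta)=\alpha\beta.$$
By (4.2) and Lipschitz continuity, $\alpha,\beta,\delta=O(|t-s|)$ as $t\to s$. It follows that $\delta=O(|t-s|^2)$.

The chain of Step 1 and its reverse both have product $\cos^n\omega$, so both are maximizers. Replace $(u_0,f_0)$ by $(u(t),f(t))$, with the corresponding replacements at all multiples of $n$. For $t$ near $s$, all factors remain positive. Only two factors of each product change, and maximality gives
$$\langle P(t)u_1,f_{-1}\rangle\le\langle P(s)u_1,f_{-1}\rangle,\qquad
\langle P(t)u_{-1},f_1\rangle\le\langle P(s)u_{-1},f_1\rangle.$$
After positive rescaling, these inequalities become
$$\langle P(t)e(\pm\omega),e(\mp\omega)\rangle=\cos^2\omega-\delta\pm(\beta-\alpha)\sin\omega\cos\omega\le\cos^2\omega.$$
Since $n\ge3$, we have $\sin\omega\cos\omega>0$. Hence $\beta-\alpha=O(|t-s|^2)$.

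Thus $P(t)$ differs from a symmetric matrix by $O(|t-s|^2)$ as $t\to s$. The same argument applies at index $1$ after a rotation through $\omega$, which preserves symmetry. Hence, in the same coordinates, $P(t')$ differs from a symmetric matrix by $O(|t'-T(s)|^2)$ as $t'\to T(s)$.

*Step 4. The Euclidean structure is independent of $s$.* Let $\Omega$ be the counterclockwise quarter turn. By (4.2),
$$Z(t):=\frac{P(T(t))P(t)-P(t)P(T(t))}{\sin\omega\cos\omega}=L_t^{-1}\Omega L_t.$$
In particular, $Z$ is continuous and $Z(t)^2=-I$. The function $\xi(t)=t+T(t)$ is an increasing homeomorphism of $\mathbb R$, and
$$\varepsilon:=|\xi(t)-\xi(s)|=|t-s|+|T(t)-T(s)|.$$

Work again in the coordinates of $L_s$, in which $Z(s)=\Omega$. The commutator of two symmetric matrices is skew-symmetric. Step 3 therefore gives $Z(t)=\mu(t)\Omega+O(\varepsilon^2)$ as $t\to s$, where $\mu(t)\to1$. Squaring yields $\mu(t)^2=1+O(\varepsilon^2)$, and so
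$$Z(t)-Z(s)=O\big(|\xi(t)-\xi(s)|^2\big).$$
Since $s$ is arbitrary, $Z\circ\xi^{-1}$ has derivative zero everywhere. Hence $Z$ is constant.

*Step 5. Identification of the norm.* The form
$$(x\,|\,y)=[x,Zy]=\langle L_tx,L_ty\rangle/\det L_t$$
is an inner product independent of $t$. By (4.2), every $P(t)$ is orthogonal for it. Thus the orthogonal projection onto any line has norm one in $X$.

Let $x,y$ be unit vectors for this inner product, at angle $\varphi$. Project $x$ successively onto $k$ lines, turning by $\varphi/k$ each time and ending at $\mathbb Ry$. This gives $\cos^k(\varphi/k)\|y\|\le\|x\|$. Letting $k\to\infty$ and then exchanging $x$ and $y$, we obtain $\|x\|=\|y\|$. The norm is therefore a multiple of the inner product norm. □

**Theorem 4.4.** *Let $E$ be a real Banach space with $\dim E\ge2$. Fix $n\ge3$ and $\theta\ge0$. Then*
$$\gamma_n(E,\theta)\le\Big(\cos\frac\pi n+\theta\Big)^{-n},\tag{4.3}$$
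*and the following statements are equivalent.*

(i) *$E$ is a Hilbert space.*

(ii) *Equality holds in (4.3).*

(iii) *Every system of type $(\gamma,\theta)$ with $\gamma(\cos(\pi/n)+\theta)^n<1$ has a solution.*

(iv) *Every such system has at most one solution.*

*Proof.* If $E$ is a Hilbert space, (ii)–(iv) follow from Theorems 3.1 and 3.2. Otherwise, the parallelogram law fails [16], so $E$ contains a plane $X$ whose norm does not come from an inner product. Theorem 4.3 and Lemma 2.4(i) give $\kappa_n(E)\ge\kappa_n(X)>\cos^n\omega$. By Lemma 2.4(iv), the inequality (4.3) is strict. Choose $\gamma$ strictly between its two sides. Theorem 3.1(ii) shows that (iii) and (iv) both fail. □

The case of two inclusions is different. Recall that $x$ is Birkhoff orthogonal to $y$, written $x\perp y$, if $\|x+ty\|\ge\|x\|$ for all real $t$. For $x\ne0$, this means that some norming functional of $x$ vanishes at $y$.

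**Theorem 4.5.** *We have $\gamma_2(E)=\infty$ if and only if Birkhoff orthogonality in $E$ is symmetric.*

*Proof.* The equality $\kappa_2(E)=0$ says that
$$\langle v,f\rangle\langle u,g\rangle\ge0\qquad\text{for all }(u,f),(v,g)\in\Pi(E).\tag{4.4}$$
Assume (4.4), and let $u\perp v$ be unit vectors. Choose $(u,f)\in\Pi(E)$ with $\langle v,f\rangle=0$. Every norming functional $g$ of $v+tu$ satisfies $t\langle u,g\rangle\ge0$. Since $\langle u,g\rangle$ is a subgradient of $t\mapsto\|v+tu\|$, this function is minimal at zero. Hence $v\perp u$.

Conversely, assume symmetry and suppose that $\langle v,f\rangle>0>\langle u,g\rangle$. Put $z=v-\langle v,f\rangle u$. Then $u\perp z$, so $z\perp u$ and $\|z\|\le\|v\|=1$. But $\langle z,g\rangle>1$, a contradiction. □

*Remark 4.6.* Symmetry of Birkhoff orthogonality characterizes inner product spaces in dimension at least three, but it also holds in non-Euclidean Radon planes [17, 18]. Thus the restriction $n\ge3$ cannot be removed from Theorems 4.3 and 4.4.

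## 5. Convergence Analysis

We now show that the iteration of [1, Algorithm 4.1] converges in a range strictly larger than the contraction range. Put $F=R_1G_1R_2G_2\cdots R_nG_n$.

*Algorithm 5.1.* Choose $x_{1,0}\in E$, steps $\alpha_k\in[0,1]$, and errors $\zeta_k\in E$. For $k\ge0$, set $x_{n+1,k}=x_{1,k}$ and compute
$$x_{j,k}=R_j(G_jx_{j+1,k}),\qquad j=n,\dots,2,$$
$$x_{1,k+1}=(1-\alpha_k)x_{1,k}+\alpha_kR_1(G_1x_{2,k})+\zeta_k.$$

**Theorem 5.2.** *Let $E$ be $q$-uniformly smooth, and let (2.1) have type $(\gamma,\theta)$ with $\gamma<(1+\theta)\gamma_{n+1}(E,\theta)$. Put*
$$\delta=1-\frac{\gamma\kappa_{n+1}(E,\theta)}{1+\theta},\qquad K=1+\gamma(1+\theta)^n.$$
*Assume that*

(i) *$\sum\alpha_k=\infty$ and $\sum\|\zeta_k\|<\infty$;*

(ii) *$c_qK^q\alpha_k^{q-1}\le q\delta/2$ for all large $k$.*

*Then Algorithm 5.1 converges strongly to the unique solution of (2.1).*

*Proof.* By Lemma 2.4(iii) and Theorem 3.1, there is a unique solution $(x_j^*)$.

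Take $x\ne x'$ and $(u_{n+1},f_{n+1})\in\Pi(E)$ with $x-x'=\|x-x'\|u_{n+1}$. Apply Lemma 2.5 to $R_n,\dots,R_1$ in the evaluation of $Fx$ and $Fx'$. This gives pairs $(u_j,f_j)$ for which, with $k_j$ as in (3.2),
$$Fx-Fx'=ru_1,\qquad0\le r\le k_1\cdots k_n\|x-x'\|.$$
With the signs (3.1), the pairs $\epsilon_j(u_j,f_j)$, $1\le j\le n+1$, generate an $(n+1)$-chain. Its last pairing is $\langle u_1,f_{n+1}\rangle$. Since $c_+\le(c+\theta)_+/(1+\theta)$ for $c\le1$, we obtain
$$\langle Fx-Fx',f_{n+1}\rangle\le(1-\delta)\|x-x'\|.$$

The mapping $I-F$ is $K$-Lipschitz. For $F_k=(1-\alpha_k)I+\alpha_kF$ and large $k$, Lemma 2.6 now yields
$$\frac{\|F_kx-F_kx'\|^q}{\|x-x'\|^q}\le1-q\alpha_k\delta+c_qK^q\alpha_k^q\le1-\frac{q\alpha_k\delta}2\le\Big(1-\frac{\alpha_k\delta}2\Big)^q.$$
Hence
$$\|x_{1,k+1}-x_1^*\|\le(1-\alpha_k\delta/2)\|x_{1,k}-x_1^*\|+\|\zeta_k\|.$$
Lemma 2.7 gives $x_{1,k}\to x_1^*$. The other coordinates converge by continuity. □

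*Remark 5.3.* By Theorem 3.4(i), the bound on $\gamma$ in Theorem 5.2 always exceeds $(1+\theta)^{-n}$. In a Hilbert space with $\theta=0$, it equals $\sec^{n+1}\varphi$, where $\varphi=\pi/(n+1)$, and it is sharp. Indeed, on a plane identified with $\mathbb C$, let $G_j=\sigma_jI$ and let $\rho_jM_j$ be multiplication by $i\tan\varphi$. Then $F$ is multiplication by $\gamma\cos^n\varphi\,e^{i\varphi}$. If $\gamma\cos^{n+1}\varphi\ge1$, no error-free step decreases the distance to the solution $0$. Sharpness of this convergence bound in other spaces is not claimed.

## 6. An Application

Norm-one linear projections are resolvents, so the preceding results locate the negative eigenvalues of their products. The next theorem makes the exclusion of the eigenvalue $-1$ in [10] quantitative and gives a linear form of Theorem 4.4.

**Theorem 6.1.** *Let $E$ be a real Banach space with $\dim E\ge2$, and let $n\ge3$. The infimum of the real eigenvalues of all products of $n$ norm-one linear projections on $E$ is $-\kappa_n(E)$. It equals $-\cos^n(\pi/n)$ if $E$ is a Hilbert space, and it is strictly smaller otherwise. The infimum is unchanged if only rank-one projections are used.*

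*Proof.* For a norm-one projection $P$, let $M(x)=\ker P$ on the range of $P$, and let $M(x)=\emptyset$ elsewhere. If $f$ norms a nonzero vector in the range, then so does $f\circ P$, and the latter vanishes on $\ker P$. Hence $M$ is $m$-accretive with resolvent $P$.

Suppose that $P_1\cdots P_n$ has an eigenvalue $-\lambda<0$. The system
$$x_j=P_jx_{j+1}\quad(j<n),\qquad x_n=P_n(-x_1/\lambda)$$
has type $(1/\lambda,0)$. It has a nonzero solution as well as the zero solution. Theorem 3.1(i) gives $\lambda\le\kappa_n(E)$.

Conversely, an $n$-chain defines rank-one projections $P_jx=\langle x,f_j\rangle u_j$ of norm one, and
$$P_1\cdots P_nu_1=-\Big(\prod_{j=1}^n\langle u_{j+1},f_j\rangle\Big)u_1.$$
Since $\kappa_n(E)>0$ by Theorem 4.4, these eigenvalues come arbitrarily close to $-\kappa_n(E)$. The comparison with $-\cos^n(\pi/n)$ is also given by Theorem 4.4. □

**Corollary 6.2.** *A real Banach space is a Hilbert space if and only if no product of three norm-one linear projections on it has a real eigenvalue less than $-1/8$.*

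*Proof.* Take $n=3$ in Theorem 6.1. In dimension at most one, both conditions hold trivially. □

## References

[1] Z. Wan, J.-W. Chen, H. Sun, and L. Yuan, "A new system of generalized mixed quasivariational inclusions with relaxed cocoercive operators and applications," *Journal of Applied Mathematics*, vol. 2011, Article ID 961038, 26 pages, 2011.

[2] J. J. Tyson and H. G. Othmer, "The dynamics of feedback control circuits in biochemical pathways," *Progress in Theoretical Biology*, vol. 5, pp. 1–62, 1978.

[3] C. D. Thron, "The secant condition for instability in biochemical feedback control. I," *Bulletin of Mathematical Biology*, vol. 53, pp. 383–401, 1991.

[4] E. D. Sontag, "Passivity gains and the 'secant condition' for stability," *Systems & Control Letters*, vol. 55, pp. 177–183, 2006.

[5] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, pp. 1531–1537, 2006.

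[6] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," arXiv:2107.11272, 2021.

[7] R. Pates, "A generalisation of the secant criterion," arXiv:2305.02088, 2023.

[8] X. Yang, W. Chen, and L. Qiu, "The θ-symmetric SRG with applications to stability of cactus dynamic networks," arXiv:2608.12591, 2026.

[9] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[10] C. Badea and Yu. I. Lyubich, "Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces," arXiv:1006.2052, 2010.

[11] S. Tabachnikov, "Variations on R. Schwartz's inequality for the Schwarzian derivative," arXiv:1006.1339, 2010.

[12] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

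[13] L. S. Liu, "Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 194, pp. 114–125, 1995.

[14] R. Chiclana, "The numerical index of two-dimensional real $\ell_p$ spaces," arXiv:2606.01675, 2026.

[15] J. Lindenstrauss, "On the modulus of smoothness and divergent series in Banach spaces," *Michigan Mathematical Journal*, vol. 10, pp. 241–252, 1963.

[16] P. Jordan and J. von Neumann, "On inner products in linear, metric spaces," *Annals of Mathematics*, vol. 36, pp. 719–723, 1935.

[17] M. M. Day, "Some characterizations of inner-product spaces," *Transactions of the American Mathematical Society*, vol. 62, pp. 320–337, 1947.

[18] R. C. James, "Inner products in normed linear spaces," *Bulletin of the American Mathematical Society*, vol. 53, pp. 559–566, 1947.
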